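# How Many Items Must a Classifier See? Reductions from Ranking to Classification for Every Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking under the area under the ROC curve (AUC) reduces to classifying pairs. We determine what is possible for an arbitrary ranking measure when the classifier sees $k$ items at a time, nothing is assumed about the data, and the benchmark is the best scoring function. One finite optimization problem gives the exact regret that adaptive reductions cannot remove, and it gives the optimal regret ratio up to a factor of four.

Every measure that is stable in the recall curve, including NDCG and average precision, admits ranking regret at most $2r+\epsilon$. Here $r$ is the classification regret, and $k$ does not depend on the list length $n$. In contrast, precision at the top, truncated NDCG and reciprocal rank need $k=\Omega(\sqrt n)$, and $k=\Omega(n)$ if the ratio is bounded. For AUC, reductions to single-item classifiers cannot guarantee more than random guessing, even when a perfect scoring function exists.

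## 1 Introduction

**Problem.** A ranker orders a list of $n$ items and is scored against their relevance labels. The manuscript [Anon], developed further in [BBB+08], turns a pairwise classifier with regret $r$ into a ranker with AUC regret at most $2r$. It also makes two suggestions that it does not prove. One is that the measures used in search may reduce to classification as well. The other is that no robust reduction can predict from one item at a time.

**The Question.** Both suggestions concern the *arity* of a reduction, the number of items shown to the classifier at once. We ask what can be guaranteed for a given measure at a given arity.

**Sources of Difficulty.** Three observations shape the answer.

1. The usual analysis conditions on the list and compares the classifier with the best classifier for that list. A classifier that sees only $k$ items must instead average over all lists containing them. For pairs, the two comparisons agree under an independence of irrelevant alternatives condition [AM08]. We make no such assumption.
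2. The best order of two items may then depend on the rest of the list. We therefore compete with the best fixed scoring function.
3. A reduction may train many classifiers in sequence, and compute each training label from the entire labeled list and all earlier classifiers. An impossibility result must cover these strategies.

**Our Results.** Consider a random ranking and a random label such that the relative order of any $k$ items is independent of the label. The ranking may still score better than every fixed ranking. Let $\Delta_k(U)$ be the largest such advantage under the measure $U$.

1. *A characterization.* As the classification regret tends to zero, the best ranking regret that reductions of arity $k$ can guarantee is exactly $\Delta_k(U)$. A penalized version of $\Delta_k(U)$ gives the trade-off with the regret ratio, up to a factor of four (Theorems 1 and 2).
2. *Single items are not enough.* For AUC, $\Delta_1=1/2$ and $\Delta_2=0$ (Corollary 4).
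3. *Stable measures reduce to classification.* Suppose that demoting a small fraction of the relevant items can lower the measure only slightly. Then regret $2r+\epsilon$ is achievable with arity independent of $n$. For NDCG and average precision the arity is polynomial in $1/\epsilon$ (Theorem 5).
4. *Top-heavy measures do not.* A normalized discounted gain is either stable or has unavoidable regret approaching $1/2$ at every fixed arity (Theorem 6). For measures with a fixed cutoff, arity $k$ and ratio $C$ suffice when $k\min(k,\ln C)\gg n$ and fail when $k\min(k,\ln C)\ll n$ (Theorem 7).

**Organization.** Section 2 gives the definitions. Section 3 presents the reduction and Section 4 proves it optimal. Sections 5 and 6 treat stable and top-heavy measures. Section 7 discusses earlier work and the techniques we borrow.

## 2 Formal Setup

Fix a list length $n$ and a finite label set $Y$. A *ranking* $\pi$ is a permutation of $[n]$, where $\pi(i)$ is the position of item $i$ and position 1 is the top. A *measure* is any function $U(\pi,y)\in[0,1]$. For a distribution $p$ on $Y$ and a function $f$ of the label, we write $f(p)=\mathbf E_{y\sim p}f(y)$.

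With binary relevance, a label is a nonempty set $y\subseteq[n]$ of $m$ relevant items. A *discount* is a sequence $1=a_1\ge a_2\ge\dots\ge0$. With $A(d)=a_1+\dots+a_d$, it defines the measure
$$U_a(\pi,y)=\frac1{A(m)}\sum_{i\in y}a_{\pi(i)}.$$
NDCG has $a_j=1/\log_2(1+j)$, and NDCG@$t$ sets $a_j=0$ for $j>t$. When $m\ge t$, precision at $t$ is the case $a_j=I(j\le t)$. If the relevant items occupy positions $j_1<\dots<j_m$, then average precision (AP) is $\frac1m\sum_l l/j_l$ and reciprocal rank is $1/j_1$. AUC, defined for $m<n$, is the fraction of relevant–irrelevant pairs that are ordered correctly.

A *ranking problem* is a finite set $X$ with a distribution $D$ over pairs $(x,y)$, where $x$ is a list of $n$ distinct elements of $X$. A *scoring function* is an injection $h:X\to\mathbb R$, and $h(x)$ denotes the ranking by decreasing score. A *ranker* $R$ is any randomized map from lists to rankings. Its regret is
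$$\operatorname{reg}(R,D)=\max_h\mathbf E_D\,U(h(x),y)-\mathbf E_D\,U(R(x),y).$$

**Reductions.** A *reduction of arity* $k\le n$ has $T$ rounds and a finite set $\Lambda$ of tags. Both may depend on $n$ and $U$, but not on the problem. A classifier is a function $c:\Lambda\times X^k\to\{0,1\}$.

In round $t$, a randomized rule receives $(x,y)$ and the earlier classifiers. It chooses a tag $\phi$, indices $i_1,\dots,i_k$ and a bit $b$, and emits the example $((\phi,x_{i_1},\dots,x_{i_k}),b)$. A learner then supplies $c_t$. Its regret $r_t$ is its error rate on the emitted distribution minus the least error rate of any classifier. We put $r=\frac1T\sum_tr_t$.

Finally the reduction builds a ranker from $c_1,\dots,c_T$. All these rules may depend on $X$ arbitrarily, but they depend on $D$ only through the classifiers.

Importance weights $w\in[0,1]$ add no power. Keeping the bit with probability $w$, and otherwise replacing it by a fair coin, preserves every classifier's regret.

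The *floor* of a reduction is the limit, as $\eta\downarrow0$, of the supremum of $\operatorname{reg}(R,D)$ over all problems and all classifiers with $\max_t r_t\le\eta$.

**Hidden Advantage.** A *test* $\tau$ is a $\{0,1\}$-valued function of a ranking that depends only on the relative order of $k$ items. It is specified by a $k$-set $S_\tau\subseteq[n]$ and a Boolean function $\phi_\tau$ on the $k!$ orders. Any $[0,1]$-valued function of the relative order of at most $k$ items is a convex combination of tests, by thresholding at a uniform level.

For a joint distribution $\nu$ of $(\pi,y)$ with label marginal $p$, define
$$\operatorname{adv}(\nu)=\mathbf E_\nu U(\pi,y)-\max_\sigma U(\sigma,p),$$
$$\operatorname{dep}(\nu)=\sum_yp(y)\max_\tau\big(\mathbf E_\nu[\tau(\pi)\mid y]-\mathbf E_\nu\tau(\pi)\big).$$
Thus $\operatorname{dep}(\nu)=0$ exactly when the relative order of every $k$ items is independent of the label. For $C\ge0$ let
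$$\Delta_k(U,C)=\max_\nu\big[\operatorname{adv}(\nu)-C\operatorname{dep}(\nu)\big],\qquad \Delta_k(U)=\max_{\nu:\ \operatorname{dep}(\nu)=0}\operatorname{adv}(\nu).$$
Both are nonnegative, as a constant optimal ranking shows. By compactness and continuity, $\Delta_k(U,C)$ decreases to $\Delta_k(U)$ as $C\to\infty$.

Suppose each $U(\cdot,y)$ is uniformly within $\eta$ of a linear combination of tests whose coefficients have absolute sum at most $C$. Then
$$\Delta_k(U,C)\le2\eta.\tag{1}$$
Indeed, $\operatorname{adv}(\nu)\le\mathbf E_\nu[U(\pi,y)-U(\pi,p)]$. Since tests are closed under complement, this is at most $2\eta+C\operatorname{dep}(\nu)$.

## 3 Telling Real Labels from Simulated Ones: Regret Transform

The reduction keeps a model $p_t(x)$ of the label distribution of each list. The classifier is shown $k$ items and must guess whether they were selected using the real label or a label drawn from the model. Its answers are used to correct the model.

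Fix $C$. For each distribution $p$ on $Y$, let $\sigma_p$ maximize $U(\cdot,p)$. Lemma 3.1 below supplies a distribution $v_{p,y}$ over tests for every label $y$, with the following property. If
$$F_p(\pi,y)=\mathbf E_{\tau\sim v_{p,y}}\tau(\pi),\qquad B_p(y)=\max_\pi\big[U(\pi,y)-C\big(F_p(\pi,y)-F_p(\pi,p)\big)\big],$$
then
$$B_p(p)\le U(\sigma_p,p)+\Delta_k(U,C).\tag{2}$$

**Algorithm 1** SIMULATE-TRAIN

Let $p_1(x)$ be uniform on $Y$, and let $\gamma=\sqrt{8\ln|Y|/T}\,/\,(3C+2)$. For $t=1,\dots,T$, writing $p=p_t(x)$:

1. Given $(x,y)$, toss a fair coin $b$. If $b=1$, set $y'=y$. Otherwise draw $y'\sim p$.
2. Draw $\tau\sim v_{p,y'}$ and emit $((\phi_\tau,x_{S_\tau}),b)$. Learn $c_t$ from these examples.
3. For all $x$ and $y$, define
$$G_t(x,y)=\mathbf E_{\tau\sim v_{p,y}}c_t(\phi_\tau,x_{S_\tau}),\qquad g_t(x,y)=C\,G_t(x,y)+B_p(y)-U(\sigma_p,y).$$
4. Let $p_{t+1}(x)$ give each $y$ probability proportional to $p(y)\exp(\gamma g_t(x,y))$.

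**Algorithm 2** SIMULATE-RANK (unlabeled list $x$)

1. Draw $t$ uniformly from $[T]$ and compute $p_t(x)$ from $c_1,\dots,c_{t-1}$.
2. Return $\sigma_{p_t(x)}$.

**Theorem 1.** *For every measure $U$, arity $k$ and $C\ge0$, for all problems and all classifiers,*
$$\operatorname{reg}(R,D)\le 2Cr+\Delta_k(U,C)+(3C+2)\sqrt{\frac{\ln|Y|}{2T}}.$$

**Proof:** Fix a scoring function $h$ and a round $t$, and write $p=p_t(x)$. The error rate of $c_t$ is
$$\tfrac12-\tfrac12\mathbf E_D[G_t(x,y)-G_t(x,p)].$$
One competing classifier sorts its $k$ items by $h$ and applies the tag to the resulting order. Its error rate is the same expression with $F_p(h(x),\cdot)$ in place of $G_t(x,\cdot)$. Hence
$$\mathbf E_D[F_p(h(x),y)-F_p(h(x),p)]\le\mathbf E_D[G_t(x,y)-G_t(x,p)]+2r_t.$$
By the definition of $B_p$ and (2),
$$\begin{aligned}U(h(x),y)-U(\sigma_p,y)\le{}&\Delta_k(U,C)+C[F_p(h(x),y)-F_p(h(x),p)]\\&+[B_p(y)-B_p(p)]-[U(\sigma_p,y)-U(\sigma_p,p)].\end{aligned}$$
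Taking expectations and combining,
$$\mathbf E_D[U(h(x),y)-U(\sigma_p,y)]\le\Delta_k(U,C)+2Cr_t+\mathbf E_D[g_t(x,y)-g_t(x,p)].$$

For fixed $x$, step 4 is the exponential weights algorithm with experts $Y$ and gains in $[-C-1,2C+1]$. Its regret bound [CL06, Theorem 2.2] gives, for every $(x,y)$,
$$\sum_{t=1}^T\big[g_t(x,y)-g_t(x,p_t(x))\big]\le(3C+2)\sqrt{T\ln|Y|/2}.$$
Averaging over $t$ completes the proof. ∎

The proof compares $c_t$ only with classifiers induced by scoring functions. To compete with a restricted class of scoring functions, the learner need only compete with the classifiers that the class induces.

It remains to construct the distributions $v_{p,y}$.

**Lemma 3.1.** *For every $p$ there are distributions $v_{p,y}$ satisfying (2).*

**Proof:** One player chooses $\nu$ with label marginal $p$, and the other chooses $v=(v_{p,y})_y$. The payoff
$$\mathbf E_\nu\big[U(\pi,y)-C(F_p(\pi,y)-F_p(\pi,p))\big]$$
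is affine in each strategy, and both strategy sets are polytopes. For fixed $\nu$, its minimum over $v$ is $\mathbf E_\nu U-C\operatorname{dep}(\nu)$, which is at most $U(\sigma_p,p)+\Delta_k(U,C)$. For fixed $v$, its maximum over $\nu$ is $B_p(p)$. The minimax theorem gives the claim. ∎

## 4 The Optimality of the Transform

**Theorem 2.** *Fix a reduction of arity $k$, a distribution $\nu$ with label marginal $p$, and $\epsilon>0$. There are a problem and classifiers such that:*

- *every round has $r_t\le2\operatorname{dep}(\nu)+\epsilon$;*
- *some scoring function has value $\mathbf E_\nu U$;*
- *the reduction's ranker has value at most $\max_\sigma U(\sigma,p)+\epsilon$.*

**Proof:** We turn $\nu$ into one informative feature and hide it among many uninformative ones.

*From rankings to scores.* Gravin, Sun and Tang [GST23, Lemma 2.4] prove the following. For every $n$ and $\eta>0$ there are $N$ and a random sequence $s_1<\dots<s_n$ in $[N]$ such that the laws of $s_I$ and $s_J$ are within total variation distance $\eta$ whenever $|I|=|J|$.

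Draw $s$ independently of $(\pi,y)\sim\nu$, and set $z_i=s_{n+1-\pi(i)}$. Sorting $z$ recovers $\pi$. For a $k$-set $S$, the law of $z_S$ given $(\pi,y)$ is within $\eta$ of a law that depends only on the relative order of $S$. Therefore
$$\sum_yp(y)\max_{|S|=k}d_{\rm TV}\big(\text{law of }z_S\text{ given }y,\ \text{law of }z_S\big)\le\operatorname{dep}(\nu)+2\eta.\tag{3}$$

*The problems.* Let $X=[N]^M$, so that a list is an $n\times M$ array with columns $z^1,\dots,z^M$. Under $D_0$, the columns are independent copies of $z$, and $y\sim p$ is independent of them. Under $D_j$, the pair $(z^j,y)$ has the law of $(z,y)$, and the other columns are independent copies of $z$.

The density of $D_j$ with respect to $D_0$ is $L_j=\Pr[y\mid z^j]/p(y)$, which is bounded independently of $M$. Under $D_j$, any scoring function that sorts first by coordinate $j$ has value $\mathbf E_\nu U$.

Run the reduction on $D_0$, choosing an optimal classifier in each round. We supply these same classifiers on $D_j$. The rules that produce examples, and the final ranker, are then the same for every $j$. Write $\mathbf E_0$ for expectation under $D_0$.

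*Choosing $j$.* Let $q$ be either the tag, indices and bit chosen in some round, or the output $R(x)$. It takes at most $K$ values, where $K$ does not depend on $M$. Fix a set $S$ of size $k$ or $0$. Under $D_0$ the columns are independent given $(y,x_S)$, so their conditional mutual informations with $q$ satisfy
$$\sum_jI(z^j;q\mid y,x_S)\le\ln K.$$
By the inequalities of Pinsker and Jensen, the average over $j$ of
$$\mathbf E_0\,d_{\rm TV}\big(\text{law of }z^j\text{ given }(q,y,x_S),\ \text{law of }z^j\text{ given }(y,x_S)\big)\tag{4}$$
is at most $\sqrt{\ln K/(2M)}$. The number of choices of the variable $q$ and the set $S$ does not depend on $M$. Hence we can choose $j=j(M)$ so that all the quantities (4) are $o(1)$ as $M\to\infty$. Write $L=L_j$.

*The ranker.* Take $q=R(x)$ and $S=\emptyset$. Since $\mathbf E_0[L\mid y]=1$, the value of $R$ on $D_j$ is
$$\mathbf E_0\big[\mathbf E_0[L\mid q,y]\,U(q,y)\big]=\mathbf E_0U(q,y)+o(1)\le\max_\sigma U(\sigma,p)+o(1).$$
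The last step uses the independence of $q$ and $y$ under $D_0$.

*The classifiers.* Let $q$ be the choice made in round $t$, and let $S(q)$ be a $k$-set containing its indices. The emitted example is a function of $W=(q,y,x_{S(q)})$. For any classifier $c$, the error of $c_t$ minus the error of $c$ is the expectation of a $[-1,1]$-valued function of $W$. That expectation is nonpositive under $D_0$. So on $D_j$,
$$r_t\le\mathbf E_0\big|\mathbf E_0[L\mid W]-1\big|.$$

Let $L_S=\mathbf E_0[L\mid y,x_S]$. This is the likelihood ratio of the two laws in (3), evaluated at $z^j_S$. On the event $S(q)=S$ we have $\mathbf E_0[L\mid W]=\mathbf E_0[L\mid q,y,x_S]$. Applying (4) to each $k$-set gives
$$r_t\le\mathbf E_0|L_{S(q)}-1|+o(1).$$
By (4) with $S=\emptyset$, making $z^j$ independent of $q$ given $y$ changes this expectation by $o(1)$. Therefore
$$r_t\le\sum_yp(y)\max_S\mathbf E_0\big[\,|L_S-1|\ \big|\ y\big]+o(1)\le2\operatorname{dep}(\nu)+4\eta+o(1).$$
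Take $\eta$ small and then $M$ large. ∎

**Corollary 3.** *For every measure, the infimum of the floors of reductions of arity $k$ is $\Delta_k(U)$. A guarantee $\operatorname{reg}\le2Cr+\delta$ is achievable if $\delta>\Delta_k(U,C)$. A guarantee $\operatorname{reg}\le\frac C2r+\delta$ is impossible if $\delta<\Delta_k(U,C)$.*

**Proof:** For the upper bounds, use Theorem 1 with $T$ large, and with $C$ large for the floor. For the lower bounds, apply Theorem 2 to a maximizing $\nu$. ∎

**Corollary 4.** *(a) $\Delta_1(\mathrm{AUC})=1/2$ and $\Delta_2(\mathrm{AUC},1)=0$.*

*(b) $\Delta_k(U_a)=0$ if and only if $a$ agrees on $[n]$ with a polynomial of degree less than $k$.*

**Proof:** (a) For $k=1$ all tests are constant, so $\operatorname{dep}$ vanishes. Let $y$ be a uniform set of any fixed size $0<m<n$, and let $\pi$ put $y$ on top. Then $\pi$ has AUC 1 and every fixed ranking has expected AUC $1/2$. No larger advantage is possible, because a random ranking always achieves $1/2$. For $k=2$, AUC is an average of tests, and (1) applies.

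(b) The position $\pi(i)$ is one plus a sum of comparisons with $i$. A polynomial in $\pi(i)$ of degree less than $k$ is therefore a linear combination of tests, and (1) applies.

If $a$ is not such a polynomial, choose $\psi:[n]\to[-1,1]$ orthogonal to all such polynomials, with $\sum_j\psi(j)a_j>0$. Let $y=\{i\}$ with $i$ uniform. Given $i$, let $\pi$ have density $1+\psi(\pi(i))$ with respect to the uniform ranking.

Under the uniform ranking, $\mathbf E[\tau(\pi)\mid\pi(i)=j]$ is constant in $j$ if $i\notin S_\tau$. Otherwise it is a combination of the polynomials $\binom{j-1}{l}\binom{n-j}{k-1-l}$, which have degree $k-1$. Thus $\operatorname{dep}=0$, while the advantage is $\frac1n\sum_j\psi(j)a_j>0$. ∎

Part (a) establishes the single-item claim of [Anon], against any fixed number of adaptive rounds. The hard problems can be taken noiseless and balanced, so class imbalance is not needed for the failure.

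Part (b) shows that an additive term is unavoidable for NDCG whenever $k<n$. No derivative of $1/\ln(1+j)=\int_0^\infty(1+j)^{-s}ds$ vanishes, so its difference of order $n-1$ is nonzero. The same holds for AP, which has discount $1/j$ on singleton labels.

## 5 Stable Measures Need Only Bounded Arity

Suppose each label $y$ comes with a probability vector $w_y$ on $[n]$. For binary relevance, $w_y$ is uniform on the relevant items. The *recall curve* of $\pi$ is $\operatorname{rec}_{\pi,y}(t)=w_y\{i:\pi(i)\le t\}$. Define
$$\omega(\epsilon)=\max\big\{U(\pi,y)-U(\sigma,y):\ \operatorname{rec}_{\pi,y}(t)\le\operatorname{rec}_{\sigma,y}(t)+\epsilon\text{ for all }t\big\},$$
where the maximum is over $\pi$, $\sigma$ and $y$. A family of measures, one for each $n$, is *stable* if $\omega(\epsilon)\to0$ uniformly in $n$ as $\epsilon\to0$.

**Theorem 5.** *For every $\epsilon\in(0,1/2)$ there is $k=O(\epsilon^{-18}\log^2(1/\epsilon))$ with the following property. For every list length and every measure, a reduction of arity at most $k$, with $O(1+\epsilon^{-2}\log|Y|)$ rounds, guarantees on all problems*
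$$\operatorname{reg}(R,D)\le2r+\omega(\epsilon)+\epsilon.$$

We first check that the common measures are stable. For binary relevance put $d=\lfloor\epsilon m\rfloor$. The constraint in the definition of $\omega$ says that the top $t$ of $\pi$ has at most $\min(t,d)$ more relevant items than the top $t$ of $\sigma$.

- Recall at any cutoff, and precision at cutoff $m$, have $\omega(\epsilon)\le\epsilon$.
- For $U_a$, summation by parts gives
$$\omega(\epsilon)\le\sup_m A(\lfloor\epsilon m\rfloor)/A(m).\tag{5}$$
For NDCG we have $A(m)=\Theta(m/\log(2+m))$, so $\omega(\epsilon)=O(\epsilon\log(1/\epsilon))$.
- For AP and $l>d$, the $(l-d)$th relevant item of $\sigma$ comes no later than the $l$th relevant item of $\pi$. The loss is thus at most $\frac1m\sum_{l\le m}\min(1,d/l)\le\epsilon\ln(e/\epsilon)$.
- If labels have at most $m_0$ relevant items, every measure that is monotone in the recall curve has $\omega(\epsilon)=0$ for $\epsilon<1/m_0$.

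The obstacle in the proof is that a few sampled comparisons cannot locate an item near the top of a long list. We use an optimistic estimate of its position instead. Lemma 5.1 shows that a single ranking fulfills almost all of these estimates at once.

**Proof:** We show that $\Delta_k(U,1)\le\omega(4\epsilon)+3\epsilon$ for $k$ of the stated order. Theorem 1 with $C=1$ then gives the result, after replacing $\epsilon$ by $\epsilon/4$. If this $k$ exceeds $n$, we use arity $n$, for which $\Delta_n(U,1)=0$ by (1).

Fix $\nu$ with label marginal $p$, and let $\mu=\mathbf E_{y\sim p}w_y$. Renumber the items so that $\mu_1\ge\dots\ge\mu_n$. Put $\beta=\epsilon^2/5$, and call $\{j\in[n]:j\le i/\beta^2\}$ the *window* of item $i$. For a ranking $\pi$, define
$$\rho_i=\big|\{j\text{ in the window of }i:\ \pi(j)\le\pi(i)\}\big|,\qquad d_i=\lceil\rho_i-\beta^2i\rceil.\tag{6}$$
Clearly $\rho_i\le\pi(i)$. By Lemma 5.1 there is a ranking $\sigma$, depending only on $\pi$ and $\mu$, with
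$$\mu\{i:\sigma(i)>d_i\}\le4\beta.\tag{7}$$

*Estimating a position.* Compare $i$ with $s_1=\lceil2\beta^{-8}\ln(2/\beta)\rceil$ uniform draws from its window. Let $\hat\rho_i$ be the window size times the fraction of draws $j$ with $\pi(j)\le\pi(i)$. By Hoeffding's inequality, $|\hat\rho_i-\rho_i|\le\beta^2i/2$ with probability at least $1-\beta$. On that event, the estimate $\ell_i=\lceil\hat\rho_i-\beta^2i/2\rceil$ satisfies
$$d_i\le\ell_i\le\pi(i).$$

*Estimating the recall curve.* Let $H(t)=\Pr[\ell_i\le t]$, where $i\sim w_y$. Then
$$\operatorname{rec}_{\pi,y}-\beta\le H\le\operatorname{rec}_{\sigma,y}+\chi(y),\qquad\text{where }\chi(y)=\beta+w_y\{i:\sigma(i)>d_i\}.\tag{8}$$
By (7), $\chi(p)\le5\beta=\epsilon^2$. Markov's inequality gives $\Pr_{y\sim p}[\chi(y)>\epsilon]\le\epsilon$.

Let $\hat H$ be the empirical distribution function of $s_0=\lceil\ln(2/\epsilon)/(2\epsilon^2)\rceil$ independent estimates, each with a fresh $i\sim w_y$. The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] gives
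$$\Pr\big[\sup_t|\hat H(t)-H(t)|>\epsilon\big]\le2e^{-2s_0\epsilon^2}\le\epsilon.$$

*Estimating the measure.* With an empty maximum read as 0, let
$$F(\pi,y)=\mathbf E\max\big\{U(\pi',y):\ \operatorname{rec}_{\pi',y}\le\hat H+2\epsilon\big\}.$$
The sampled items are chosen without reference to $\pi$. Given the sample, the maximum depends only on the relative order of at most $k=s_0(1+s_1)$ items. So $F(\cdot,y)$ is a convex combination of tests, and
$$\mathbf E_\nu F(\pi,y)\le\mathbf E_\nu F(\pi,p)+\operatorname{dep}(\nu).$$

Suppose $\sup|\hat H-H|\le\epsilon$. By (8), $\pi$ itself is feasible in the maximum. Hence $U(\pi,y)\le F(\pi,y)+\epsilon$ for all $\pi$ and $y$.

If in addition $\chi(y)\le\epsilon$, every feasible $\pi'$ has $\operatorname{rec}_{\pi',y}\le\operatorname{rec}_{\sigma,y}+4\epsilon$. Hence, for every $\pi$,
$$F(\pi,p)\le U(\sigma,p)+\omega(4\epsilon)+2\epsilon\le\max_{\sigma'}U(\sigma',p)+\omega(4\epsilon)+2\epsilon.$$
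Together these inequalities give $\operatorname{adv}(\nu)\le\operatorname{dep}(\nu)+\omega(4\epsilon)+3\epsilon$. ∎

**Lemma 5.1.** *Let $\mu_1\ge\dots\ge\mu_n$ be a probability vector, let $0<\beta\le1/2$, and let $\pi$ be any ranking. With $d_i$ as in (6), some ranking $\sigma$ satisfies (7).*

**Proof:** We use one observation twice. If a nonempty set $Z$ of items lies in an interval $(u,u/\beta^2]$, then the window of each member contains $Z$. So the member $i$ placed last by $\pi$ has $\rho_i\ge|Z|$.

Call $i$ *good* if $\rho_i\ge\beta i$, and *bad* otherwise. By the observation, at most $\beta s$ bad items lie in $(\beta s,s]$. Thus at most $2\beta s$ of the first $s$ items are bad. With $\mu_{n+1}=0$, the bad items have mass at most
$$\sum_s(\mu_s-\mu_{s+1})\,2\beta s=2\beta.$$

Next fix a real $t>0$. A good item with $\rho_i\le t$ has $i\le t/\beta$. By the observation, at most $t$ such items lie in $(\beta t,t/\beta]$, so there are at most $(1+\beta)t$ in all. Good items have $d_i\ge(1-\beta)\rho_i>0$. Therefore at most $\theta t$ good items have $d_i\le t$, where $\theta=(1+\beta)/(1-\beta)$.

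List the good items by increasing $d_i$. The $j$th of them has $\lceil j/\theta\rceil\le d_i\le n$. Draw $\xi$ uniformly from $[0,1)$, and give the $j$th item position $t$ if $t$ is an integer with
$$t-\xi\in\big((j-1)/\theta,\ j/\theta\big].$$
These intervals are disjoint and have length $1/\theta<1$. So the assigned positions are distinct, and each good item receives one with probability $1/\theta\ge1-2\beta$. An assigned position is at most $\lceil j/\theta\rceil\le d_i$.

For some $\xi$, the assigned items have mass at least $(1-2\beta)^2\ge1-4\beta$. Fill the remaining positions arbitrarily. ∎

## 6 Top-Heavy Measures Need Large Arity

For discounted gains, stability is also necessary, and there is no intermediate behavior.

**Theorem 6.** *Fix a discount $a$.*

1. *Suppose some integer $\lambda$ satisfies $A(\lambda d)\ge2A(d)$ for all $d\ge1$. Then, for all $n$, the measure $U_a$ has a reduction of arity $\operatorname{poly}(1/\epsilon)$ with $\operatorname{reg}\le2r+\epsilon$.*
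2. *Otherwise $\sup_n\Delta_k(U_a)\ge1/2$ for every $k$.*

The first case contains the logarithmic discount and $a_j=j^{-\alpha}$ for $0\le\alpha<1$. The second contains $a_j=1/j$ and every summable discount.

**Proof:** In the first case, iterating the hypothesis in (5) gives $\omega(\epsilon)\le2^{-\lfloor\log_\lambda(1/\epsilon)\rfloor}$. Theorem 5 applies.

In the second case, for all positive integers $\lambda$ and $N$ there is $d_0$ with $A(\lambda^Nd_0)<2A(d_0)$. So some $d=\lambda^jd_0$ has $A(\lambda d)<2^{1/N}A(d)$. Lemma 6.1 below, with $m=\lambda d$ and $C\to\infty$, gives
$$\Delta_k(U_a)\ge\tfrac12\,2^{-1/N}-57k/\sqrt\lambda.$$
Let $\lambda$ and $N$ grow. ∎

For measures with a cutoff, we can locate the joint threshold in arity and ratio. For $C\ge3$, put
$$\kappa=k\min(k,\ln C).$$

**Theorem 7.** *Let $U$ be precision at $t$ or NDCG@$t$, and let $n\ge2t$ be even. Then*
$$\frac12-O\Big(\sqrt{t\kappa/n}\Big)\ \le\ \Delta_k(U,C)\ \le\ O\big(t^{3/2}(n/\kappa)^{1/4}\big).$$
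*The upper bound holds for every measure that depends on $\pi$ only through its first $t$ items. For reciprocal rank, $\Delta_k(U,C)$ is at least $\frac14-O(\sqrt{\kappa/n})$, and it tends to zero as $\kappa/n\to\infty$.*

By Corollary 3, no ratio helps when $k=o(\sqrt n)$. For fixed $t$ and a fixed small additive error, the optimal ratio is $\exp(\Theta(n/k))$ in the range $\sqrt n\ll k\ll n$.

**Proof:** *Lower bounds.* Apply Lemma 6.1 with $d=t$. For reciprocal rank, use the same distribution as for precision at 1. Reciprocal rank is at least precision at 1. On two complementary, equally likely labels, a fixed ranking has expected reciprocal rank at most $3/4$ and expected precision exactly $1/2$. So the advantage decreases by at most $1/4$.

*Upper bounds.* We first construct, for each $d\ge1$, a polynomial $Q(v)=\sum_{j=1}^dQ_jv^j$ that increases from 0 to 1 on $[0,1]$ and satisfies
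$$Q(v)=O\Big(\frac1{d^2(1-v)}\Big),\qquad\sum_j|Q_j|\le e^{3d}.$$
Let $l=\lceil d/2\rceil$ and $v=\cos^2\vartheta$. Take $Q'$ proportional to the Jackson kernel $(\sin l\vartheta/(l\sin\vartheta))^4$, a polynomial of degree $2l-2$ in $v$. The kernel is at most $l^{-4}(1-v)^{-2}$, and it is at least $(2/\pi)^4$ when $1-v\le l^{-2}$. This gives the first bound. By Bernstein's growth inequality, a polynomial of degree $d$ bounded by 1 on $[0,1]$ is bounded by $6^d$ on the unit circle. Cauchy's estimate then gives the second bound.

Take a block of $n'\le n$ items and an integer $1\le b\le n$. The best of $jb$ uniform draws from the block lies outside its top $i$ with probability $(1-i/n')^{jb}$. Combine these laws, for $j=1,\dots,d$, with the signed coefficients $Q_j$. The result has tail $Q((1-i/n')^b)$, so it is a probability distribution. Since $1-(1-1/n)^b\ge b/(2n)$, it misses the best item of the block with probability $O(n/(d^2b))$.

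Now assign the items independently and uniformly to $J$ blocks. Draw one finalist from each nonempty block, independently, according to this distribution. Evaluate $U$ on the ranking that starts with the finalists in their $\pi$-order and continues by index.

The first $t$ finalists are the first $t$ items of $\pi$, unless two of those items share a block or some block's best item is missed. So the expected result is within
$$t^2/J+O\big(Jn/(d^2b)\big)$$
of $U(\pi,y)$. Expanding the product of the signed combinations expresses this expectation through tests on at most $Jdb$ items, with absolute coefficient sum at most $e^{3dJ}$.

Choose $d=\lfloor\min(k,\ln C)/(3J)\rfloor$ and $b=\lfloor k/(Jd)\rfloor$. By (1),
$$\Delta_k(U,C)=O(t^2/J+J^3n/\kappa).$$
If $d=0$, then $\kappa<3Jn$ and this bound is trivial. Taking $J=\lceil(t^2\kappa/n)^{1/4}\rceil$ gives the stated bound, which is itself trivial when $t^2\kappa<n$. Finally, reciprocal rank is within $1/t$ of its truncation at $t$, for every $t$. ∎

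We finish with the lower bound used in both theorems.

**Lemma 6.1.** *Let $n=2m$, $1\le d\le m$ and $C\ge3$. There is a distribution $\nu$ on two complementary, equally likely labels such that, for the measure $U_a$,*
$$\operatorname{adv}(\nu)-C\operatorname{dep}(\nu)\ge\frac{A(d)}{2A(m)}-57\sqrt{\kappa d/m}.$$

**Proof:** Split the items into halves $y_1,y_2$, and let $f=U_a(\cdot,y_1)$. Then $U_a(\cdot,y_2)=A(2m)/A(m)-f$. Writing $\mathbf E_1,\mathbf E_2$ for expectations given the two labels,
$$\operatorname{adv}=\tfrac12(\mathbf E_1f-\mathbf E_2f),\qquad\operatorname{dep}=\tfrac12\max_\tau(\mathbf E_1\tau-\mathbf E_2\tau).$$
By the minimax theorem, the maximum of $\operatorname{adv}-C\operatorname{dep}$ over the two conditional laws is $V/2$, where
$$V=\min_F\big[\max(f-CF)-\min(f-CF)\big]$$
and $F$ ranges over convex combinations of tests. Taking $F=0$ shows $V\le1$. Fix a minimizer $F$.

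Define a random ranking $\pi_s$ by promoting each item of $y_1$ independently with probability $s$. The promoted items come first, then $y_2$, then the rest of $y_1$, each part ordered by index. If $j$ items are promoted, then
$$f(\pi_s)-f(\pi_0)=\frac{A(j)-A(m+j)+A(m)}{A(m)}\ge\frac{A(j)}{A(m)}-\frac jm.$$

Let $P(s)=C\,\mathbf E[F(\pi_s)-F(\pi_0)]$. It is within $V$ of $\mathbf E[f(\pi_s)-f(\pi_0)]$, so $|P|\le2$ on $[0,1]$. Each test depends on at most $k$ promotion decisions. Summing over their outcomes shows that $P$ is a polynomial of degree at most $k$, with $|P(z)|\le C(|z|+|1-z|)^k$ for complex $z$. Lemma 6.2 now gives
$$V\ge\frac{A(d)}{A(m)}-\Pr[j<d]-s-108\kappa s.$$

Put $\lambda=\sqrt{m/(\kappa d)}$. If $\lambda<2$, the claim is trivial. Otherwise take $s=\lambda d/m=1/(\kappa\lambda)$. Chebyshev's inequality gives $\Pr[j<d]\le4/\lambda$. Hence $V\ge A(d)/A(m)-113/\lambda$. ∎

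**Lemma 6.2.** *Let $P$ be a real polynomial of degree at most $k$, with $P(0)=0$ and $|P|\le2$ on $[0,1]$. Suppose $|P(z)|\le C(|z|+|1-z|)^k$ for all complex $z$, where $C\ge3$. Then $|P(s)|\le108\kappa s$ on $[0,1]$.*

**Proof:** Markov's polynomial inequality gives $|P(s)|\le4k^2s$. It remains to prove the bound $108\,sk\ln C$.

Let $g(\vartheta)=P(\sin^2(\vartheta/2))$. This function is entire, even and periodic, and $|g|\le2$ on the real line. When $\operatorname{Im}\vartheta=u$,
$$|g(\vartheta)|\le C\cosh^ku\le Ce^{ku^2/2}.$$
So $|g|\le C^2$ on the lines $|u|=u_0=\sqrt{2\ln C/k}$. By the three lines theorem, $|g|\le2e$ in the strip
$$|u|\le u_0/(2\ln C)=(2k\ln C)^{-1/2}.$$
Cauchy's estimate gives $|g''|\le8ek\ln C$ on the real line. Since $g(0)=g'(0)=0$ and $2\arcsin\sqrt s\le\pi\sqrt s$, we obtain $|P(s)|\le4e\pi^2sk\ln C\le108\,sk\ln C$. ∎

## 7 Comparison with Previous Work

Ranking from a learned pairwise preference goes back to Cohen, Schapire and Singer [CSS99]. For AUC, sorting by wins has ratio 2 [Anon, BBB+08]. Ailon and Mohri [AM08] show that the expected bipartite loss of QuickSort equals that of the classifier. This identity already gives ratio 1 against the best scoring function, and their algorithm is the one to use for AUC. Their lower bound concerns deterministic ways of ordering a given tournament. Theorem 2 covers all measures and arities, and it allows randomization and adaptively chosen training problems.

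Regret bounds for search measures are known through regression and other surrogates [CZ08, RTY11, RAT13], and regret transfer between measures is studied in [PLC26]. The surrogate bounds compare a predictor with the best one given the whole list. Single-item bounds for AUC [KDH11, Aga14] assume independent examples. Corollary 4 shows that some such assumption is needed. The discount $1/j$ also appears as a boundary in a different, statistical question about NDCG [WWL+13].

Competing with the best fixed ordering for precision at 1 is the sleeping experts problem. Kanade and Steinke [KS14] show that it is as hard as agnostically learning disjunctions. With one correct item, pairwise learners achieve an $O(\log n)$ multiplicative approximation of the loss [EWLK21]. Our lower bounds use no computational assumption, but they apply only to reductions.

Several of our techniques come from elsewhere.

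- Correcting a model with a distinguisher follows [TTV09, DKR+21]. Deriving a loss guarantee from indistinguishability follows [GHK+23].
- Hiding one informative coordinate among many is the information argument of [Sha14]. The score distribution is from [GST23].
- The duality between local indistinguishability and polynomial approximation is developed for bit strings in [BIVW16].
- Theorem 7 is a ranking analogue of the approximate degree of OR [NS94] and of its trade-off between degree and weight [BW17, HV22].

To our knowledge, the characterization of reductions, the theorem for stable measures with its scheduling lemma, and the dichotomy for discounts are new.

## 8 Discussion

Whether ranking differs from classification depends on the measure. If no small fraction of the relevant items can control the score, classifying tuples of bounded size is enough, with ratio 2 and any desired additive error. For the usual top-heavy measures, the classifier must see a number of items that grows with the list.

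The results have three limits. First, they concern regret and arity. Algorithm 1 maintains a distribution over labels and optimizes over rankings, so its running time can be exponential in $n$. Second, the exponent in Theorem 5 is not optimized, and we prove stability necessary only for discounted gains. Third, the lower bounds concern reductions whose size does not grow with the feature space. A learner that tests each feature directly would solve the problems built in Theorem 2.
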